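\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\LARGE\bf Worker-by-Worker Certificates for Parallel MPC:\\
An Effective-Conductance Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy that can be certified for each worker when a linear
model predictive control problem is split along the horizon and every worker
has its own iteration budget. The stage costs are strongly convex quadratics,
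the convex stage constraints are accessed only by solving stage subproblems,
and a bound on each coupling multiplier is known. The bounds and the budgets
$k_t$ define an electrical network. Let $\C_t$ be its effective conductance
from worker $t$ to ground. We give a parallel algorithm in which every worker
$t$ solves $O(k_t)$ subproblems and ends within $O(\sqrt{\C_t})$ of its part of
the optimizer. Its share of the consensus violation is $O(\sqrt{\C_t}/k_t)$
times a logarithm of the largest budget. If the stage dimension is large and
the constraints may vary along the horizon, no deterministic method improves on
these orders, apart from the logarithm, even with unrestricted communication.
For equal multiplier bounds $R$ and equal budgets $k$ the logarithm disappears,
and the best horizon-independent bound on the violation is
$\Theta(Rk^{-3/2})$, rather than the $Rk^{-2}$ of an isolated fast gradient
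method. The results extend to every coupling graph, with the logarithm of a
neighborhood size in place of that of the budget.
\end{abstract}

\section{Introduction}
A Model Predictive Control (MPC) problem can be distributed over a many-core
processor by assigning one worker to each stage of the prediction horizon. In
real time the workers stop early, and their predictions disagree. Constraint
tightening compensates for this only if the disagreement at each stage is
bounded before the solver runs. Ferranti and Keviczky~\cite{FK} proposed to
certify such a scheme worker by worker. Each worker has its own multiplier
bound $R_t$, its own number of iterations $k_t$, and its own tightening, which
is sized by an accuracy of order $R_t/k_t^2$. This is the certificate of the
Dual Fast Gradient (DFG) method for an isolated problem. The workers are
coupled, however, and each one inherits errors from the others. Given all the
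multiplier bounds and all the budgets, which accuracy can be promised to one
particular worker?

\textbf{Contribution}. We answer this question for strongly convex quadratic
costs and for deterministic methods that access the convex stage constraints
only by solving stage subproblems. Replace each coupling constraint $e$, whose
multiplier is bounded by $R_e$, with a conductor of conductance $R_e^2$.
Connect worker $t$ to ground by a conductance $\sum_{e\ni t}R_e^2/k_t^2$. Let
$\C_t$ be the effective conductance between $t$ and ground. Then the best
dimension-independent certificates for worker $t$ have the orders
\begin{equation}\label{eq:law}
\underbrace{\sqrt{\C_t}}_{\text{distance to the optimizer}}
\qquad\text{and}\qquad
\underbrace{\sqrt{\C_t}/k_t}_{\text{consensus violation}} .
\end{equation}
One algorithm, with communication between neighbors only, attains them for all
workers simultaneously. The lower bounds hold for every coupling graph, every
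choice of bounds and budgets, and every worker. They use high-dimensional,
stage-dependent polyhedral constraints. The first order in~\eqref{eq:law} is
matched up to an absolute constant, and the second up to a logarithm. The
isolated rule is what remains of~\eqref{eq:law} when the conductors between the
workers are removed.

For equal multiplier bounds $R$ we obtain three sharp consequences. First, on
long horizons a consensus violation $\eta$ requires
$\Theta((R/\eta)^{2/3})$ solves per worker, so the exponent $1/2$ of the DFG
method cannot be kept. Second, on long horizons a serial method with $W$ solves
in total can certify the first stage to accuracy $\Theta(RW^{-1/4})$, however
it allocates the solves. Third, on growing networks of bounded degree, a
size-independent budget can make the local error arbitrarily small if and only
if the coupling graph is recurrent.

\textbf{Related work}. Time splitting goes back to~\cite{SKW}. The DFG
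certificates of~\cite{NFK,PB,LJ} and the lower bounds of~\cite{OX} concern
norms of the whole solution and the whole multiplier. With $N$ stages whose
multipliers have size $R$, they give a violation of order $\sqrt N R/k^2$.
Local estimates follow from exponential decay of sensitivity~\cite{SAZ,SFZZ},
under uniform regularity assumptions that we do not make. Unequal update
frequencies are studied in~\cite{QR,KB,ZJ}, with guarantees on a global
objective or gap. We know of no earlier matching bounds for the individual
workers.

Several ingredients of our proofs come from elsewhere. We use Nesterov's method
in the form of~\cite{Tseng}, with one proximal term per time scale as
in~\cite{ZJ}. We localize its analysis by a discrete version of Caccioppoli's
cut-off argument for elliptic equations. The second phase of our algorithm is
the consensus Alternating Direction Method of Multipliers (ADMM)~\cite{Boyd},
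with penalties raised constraint by constraint in the spirit of~\cite{Powell}.
It serves as a local counterpart of Sherman's $O(\log n/k)$ bound for max-norm
regression~\cite{Sherman}. The lower bound uses a resisting oracle~\cite{NY}
and chains of hidden directions, as in~\cite{WS}. Its new element is a
construction that transports the unresolved parts of all the chains to one
worker along an electrical flow.

\textbf{Outline}. Section~\ref{sec:problem} defines the problem and the
network. Section~\ref{sec:dfg} bounds the local errors.
Section~\ref{sec:repair} bounds the consensus violations and derives the
tightening. Section~\ref{sec:lower} states the lower bounds.
Section~\ref{sec:eval} evaluates the certificates in three cases, and
Section~\ref{sec:concl} lists the remaining questions. The longer proofs are in
the appendices.

\textbf{Notation}. Vector norms are Euclidean and matrix norms are spectral.
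The projection onto a closed convex set $S$ is $\proj_S$, and the distance to
it is $\dist(\cdot,S)$. The indicator of a statement $P$ is $1_P$. The symbols
$O$ and $\Theta$ hide absolute constants only.

\section{Problem Formulation}\label{sec:problem}
We study the finite-time optimal control problem
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{x,u}~&\frac12\sum_{t=0}^N\big\|Q_t^{1/2}(x_t,u_t)-c_t\big\|^2\\
\text{s.t.: }&x_t=Ax_{t-1}+Bu_{t-1},\quad t=1,\dots,N,\\
&(x_t,u_t)\in\mathcal Z_t,\quad t=0,\dots,N.
\end{align}
\end{subequations}
The matrices $Q_t$ are positive definite, the vectors $c_t$ encode a reference,
and the sets $\mathcal Z_t$ are closed and convex. The set $\mathcal Z_0$
imposes $x_0=x_{\rm init}$. The choice
$\mathcal Z_N=\mathcal X_N\times\{0\}$ gives the usual terminal constraint.

\subsection{Parallelization}
Let $y_t:=Q_t^{1/2}(x_t,u_t)$ and $Y_t:=Q_t^{1/2}\mathcal Z_t$. For
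$e=\{t-1,t\}$ define
\begin{align*}
r_e(y)&:=L^{-1/2}(x_t-Ax_{t-1}-Bu_{t-1}),\\
L&:=\max_t\left\|\begin{bmatrix}I&0\\A&B\end{bmatrix}Q_t^{-1/2}\right\|^2 .
\end{align*}
Then~\eqref{eq:mpc} is the special case, with a path as its graph, of
\begin{subequations}\label{eq:P}
\begin{align}
\min_y~&\frac12\sum_{t\in\mathcal V}\|y_t-c_t\|^2
\quad\text{s.t.: } y_t\in Y_t,\ t\in\mathcal V,\\
&r_e(y):=H_{e,s}y_s+H_{e,t}y_t=0,\ e=\{s,t\}\in\mathcal E.
\end{align}
\end{subequations}
Here $(\mathcal V,\mathcal E)$ is a finite connected graph with at least one
edge, and node $t$ is handled by worker $\Pi_t$. We call $\|r_e(y)\|$ the
\emph{consensus violation} on $e$.

Let $\lambda_e$ be the multiplier of edge $e$. Let $H_t$ and $\lambda_{[t]}$
stack $H_{e,t}$ and $\lambda_e$ over the edges $e\ni t$. The subproblem of
$\Pi_t$ is to minimize
\[
\mathcal L_t(y_t,\mu):=\tfrac12\|y_t-c_t\|^2+\ip{\mu}{H_ty_t}
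\]
over $Y_t$. Its solution is $y_t(\mu):=\proj_{Y_t}(c_t-H_t^T\mu)$. We make two
assumptions.

\begin{assumption}\label{as:1}
Each $Y_t$ is nonempty, closed, and convex, and $\|H_t\|\le1$.
\end{assumption}
\begin{assumption}\label{as:2}
Numbers $R_e>0$ are known such that~\eqref{eq:P} has a saddle point
$(y^*,\lambda^*)$ with $\|\lambda_e^*\|\le R_e$ for all $e$. That is,
$r_e(y^*)=0$ for all $e$ and $y_t^*=y_t(\lambda^*_{[t]})$ for all $t$.
\end{assumption}

For~\eqref{eq:mpc}, the scaling by $L$ ensures $\|H_t\|\le1$. The optimizer
$y^*$ is unique, but the multiplier need not be.

\subsection{Computational model and terminology}
A \emph{solve} of $\Pi_t$ is one evaluation of $\proj_{Y_t}$, at any point. A
\emph{method} is a deterministic procedure that knows the graph and all
$H_{e,t}$, $c_t$, and $R_e$, learns about the sets $Y_t$ only through solves,
and returns a point $\hat y$. Its memory, communication, and other computations
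are unrestricted. Limits on the number of solves are enforced whatever the
answers are.

Fix integer \emph{budgets} $k_t\ge1$. Let $K:=\max_tk_t$ and
$\rho_t^2:=\sum_{e\ni t}R_e^2$. For $\phi\in\mathbb R^{\mathcal V}$ define
\begin{equation}\label{eq:D}
\D(\phi):=\sum_{e=\{s,t\}}R_e^2(\phi_s-\phi_t)^2
+\sum_{t\in\mathcal V}\frac{\rho_t^2}{k_t^2}\,\phi_t^2 .
\end{equation}
This is the power dissipated in the network at the potentials $\phi$. The
\emph{conductance} and the \emph{accuracy level} of $\Pi_t$ are
\begin{equation}\label{eq:C}
\C_t:=\min\{\D(\phi):\phi_t=1\},\qquad \eta_t:=\sqrt{\C_t}/k_t .
\end{equation}
They depend only on the graph, the bounds, and the budgets, so they are
available before the solver runs.

\begin{rem}
On a horizon the network is a ladder. The series and parallel laws give
$\C_t=\rho_t^2/k_t^2+\C_t^-+\C_t^+$, where $\C_0^-=0$,
\[
\frac1{\C_{t+1}^-}=\frac1{R_{\{t,t+1\}}^2}+\frac1{\rho_t^2/k_t^2+\C_t^-},
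\]
and $\C_t^+$ obeys the same recursion backward from $\C_N^+=0$. All the
conductances thus cost $O(N)$ scalar operations. The level $\eta_t$ has the
isolated order $\rho_t/k_t^2$ exactly when
$\C_t^-+\C_t^+=O(\rho_t^2/k_t^2)$.
\end{rem}

\section{Dual Fast Gradient Method with Individual Budgets}\label{sec:dfg}
In Algorithm~\ref{alg:1}, every worker takes its own number of accelerated
steps. The steps are ordered by a virtual clock $\tau\in[0,1]$. The message of
a slow worker stays in force while its faster neighbors continue, and the slow
worker then reads the mean of the multipliers that resulted. All signals are
piecewise constant, so the means are finite sums. If the budgets are powers of
two, every event falls on one of the times $(i/K)^2$, and the algorithm takes
$K$ rounds of communication between neighbors.

\begin{algorithm}[t]
\small
\caption{DFG method with individual budgets.}\label{alg:1}
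\begin{algorithmic}
\State Set $w_t^0=\bar\lambda_t^0=0$, with one block per edge $e\ni t$.
\State Step $i=1,\dots,k_t$ of $\Pi_t$ occupies
$I_i=[(i-1)^2/k_t^2,\,i^2/k_t^2)$ and uses $\theta_i=(2i-1)/i^2$.
\State 1. At the start of $I_i$, $\Pi_t$ computes
\[\mu_t^i=(1-\theta_i)\bar\lambda_t^{i-1}+\theta_iw_t^{i-1},\qquad
y_t^i=y_t(\mu_t^i).\]
\State 2. On every edge $e\ni t$, $\Pi_t$ posts
\[\pi_t=4/(2i-1),\qquad v_{t,e}=\pi_tw_{t,e}^{i-1}+H_{e,t}y_t^i.\]
\State 3. At every time $\tau$, the current posts on $e=\{s,t\}$ define
\[\lambda_e(\tau)=\proj_{\{\|\cdot\|\le R_e\}}
\Big(\frac{v_{s,e}+v_{t,e}}{\pi_s+\pi_t}\Big).\]
\State 4. At the end of $I_i$, $\Pi_t$ sets $w_t^i$ to the mean of
$\lambda_{[t]}$ over $I_i$, and
$\bar\lambda_t^i=(1-\theta_i)\bar\lambda_t^{i-1}+\theta_iw_t^i$.
\State Return $\tilde y_t=y_t(\bar\lambda_t^{k_t})$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:1}
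Under Assumptions~\ref{as:1} and~\ref{as:2}, Algorithm~\ref{alg:1} uses
$k_t+1$ solves of $\Pi_t$ and satisfies
\begin{equation}\label{eq:weighted}
\sum_{t\in\mathcal V}\phi_t^2\,\|\tilde y_t-y_t^*\|^2\le48\,\D(\phi)
\quad\text{for all }\phi\in\mathbb R^{\mathcal V}.
\end{equation}
In particular, $\|\tilde y_t-y_t^*\|\le7\sqrt{\C_t}$ for every $t$.
\end{thm}
\begin{proof}See Appendix~\ref{app:1}.\end{proof}

\begin{rem}
With equal budgets, the choice $\phi\equiv1$ gives the familiar global
estimate. The algorithm does not depend on $\phi$, so each worker can use the
potential that suits it best. The projection in step~3 makes this possible,
because it limits the influence that can cross an edge.
\end{rem}

\section{Consensus Repair and Constraint Tightening}\label{sec:repair}
Theorem~\ref{thm:1} bounds the consensus violation by
$7(\sqrt{\C_s}+\sqrt{\C_t})$. This section divides each term by the
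corresponding budget, at the price of a logarithm.

\subsection{Upper bound on the consensus violation}
Let $D_t:=7\sqrt{\C_t}$, and let $\mathcal B_t$ be the closed ball with center
$\tilde y_t$ and radius $D_t$. By Theorem~\ref{thm:1}, these balls contain the
feasible point $y^*$. We search them for a nearly feasible point.

We index the constraints by $j\in\mathcal V\cup\mathcal E$ and write them as
$y_{[j]}\in\mathcal S_j$:
\begin{itemize}
\item For a node $t$, let $y_{[t]}:=y_t$ and $\mathcal S_t:=Y_t$.
\item For an edge $e=\{s,t\}$, let $y_{[e]}:=(y_s,y_t)$,
$\mathcal S_e:=\{r_e=0\}$, $k_e:=\max\{k_s,k_t\}$, and $D_e^2:=D_s^2+D_t^2$.
\end{itemize}
The projection onto $\mathcal S_e$ is a known linear map and needs no solve.

Algorithm~\ref{alg:2} runs ADMM on these constraints. Whenever a constraint has
accumulated a large violation, it resets its multiplier and doubles its
penalty. Step~2 is local, since $z_t$ is the projection onto $\mathcal B_t$ of
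a weighted mean over the constraints that involve $t$.

\begin{algorithm}[t]
\small
\caption{Consensus repair.}\label{alg:2}
\begin{algorithmic}
\State Set $w_j^0=\tilde y_{[j]}$, $q_j=0$, and $\pi_j=1$ for every
constraint $j$.
\State Step $i=1,\dots,k_j$ of constraint $j$ occupies
$I_i=[(i-1)/k_j,\,i/k_j)$.
\State 1. At the start of $I_i$, set
$p_j=p_j^i=\proj_{\mathcal S_j}(w_j^{i-1}+q_j)$.
\State 2. At every time $\tau$, let $z(\tau)\in\prod_t\mathcal B_t$ minimize
\[\sum_j\frac{\pi_jk_j}{D_j^2}\,\|z_{[j]}-p_j+q_j\|^2 .\]
\State 3. At the end of $I_i$, set $w_j^i$ to the mean of $z_{[j]}$ over $I_i$,
and $q_j\leftarrow q_j+w_j^i-p_j^i$.
\State 4. If $\|q_j\|\ge4D_j$, \emph{restart}: $q_j\leftarrow0$,
$\pi_j\leftarrow2\pi_j$.
\State Return $\hat y_t=k_t^{-1}\sum_{i=1}^{k_t}p_t^i$.
\end{algorithmic}
\end{algorithm}

For an edge $e$, let $\mathcal J_e$ consist of the nodes within distance $K$ of
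an endpoint of $e$, together with the edges between these nodes. Define
\begin{equation}\label{eq:Lambda}
\Lambda_e:=\log_2\max\Big\{2,\sum_{j\in\mathcal J_e}\varepsilon_j\Big\},
\quad
\varepsilon_j:=\frac{\|\tilde y_{[j]}-y_{[j]}^*\|^2}{D_j^2}.
\end{equation}
Since $\varepsilon_j\le1$, we have the a priori bound
$\Lambda_e\le\log_2|\mathcal J_e|$. On a horizon this gives
$\Lambda_e\le\log_2(4K+3)$ for every $N$.

\begin{thm}\label{thm:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let the budgets be powers
of two. Algorithms~\ref{alg:1} and~\ref{alg:2} together use $2k_t+1$ solves of
$\Pi_t$ and $2K$ rounds of communication between neighbors. For all nodes $t$
and all edges $e=\{s,t\}$,
\begin{align}
\hat y_t\in Y_t,\qquad \|\hat y_t-y_t^*\|&\le42\sqrt{\C_t},\label{eq:err}\\
\|r_e(\hat y)\|&\le136\,\Lambda_e\,(\eta_s+\eta_t).\label{eq:res}
\end{align}
\end{thm}
\begin{proof}See Appendix~\ref{app:2}.\end{proof}

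\subsection{Tightening parameter selection}
We return to~\eqref{eq:mpc} and write $(\hat x_t,\hat u_t)=Q_t^{-1/2}\hat y_t$.
For a gain $K_f$, the \emph{consolidated} prediction starts from
$\bar x_0=x_{\rm init}$ and follows
\[
\bar u_t=\hat u_t+K_f(\bar x_t-\hat x_t),\qquad
\bar x_{t+1}=A\bar x_t+B\bar u_t .
\]
The case $K_f=0$ is the construction of~\cite{FK}, and feedback is used for the
same purpose in~\cite{KMA}. Theorem~\ref{thm:2} supplies the stagewise bounds
that this construction needs. Let
\begin{align*}
\epsilon_t&:=136\sqrt L\,\log_2(4K+3)\,(\eta_{t-1}+\eta_t),\\
\alpha_t&:=\sum_{j=1}^t\|(A+BK_f)^{t-j}\|\,\epsilon_j .
\end{align*}

\begin{cor}\label{cor:tight}
Suppose that~\eqref{eq:mpc} satisfies the hypotheses of Theorem~\ref{thm:2},
and that its sets are tightened versions of the plant constraints
$\mathcal Z_t^{\rm pl}$, in the sense that
\[
\mathcal Z_t+\{(x,K_fx):\|x\|\le\alpha_t\}\subseteq\mathcal Z_t^{\rm pl}.
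\]
Then $\|\bar x_t-\hat x_t\|\le\alpha_t$ and
$(\bar x_t,\bar u_t)\in\mathcal Z_t^{\rm pl}$ for all $t$.
\end{cor}
\begin{proof}
The mismatch $d_t=\bar x_t-\hat x_t$ satisfies $d_0=0$ and
$d_t=(A+BK_f)d_{t-1}-\sqrt L\,r_{\{t-1,t\}}(\hat y)$. Now
use~\eqref{eq:res} and $(\hat x_t,\hat u_t)\in\mathcal Z_t$.
\end{proof}

\begin{rem}
Here $R_e$ must bound the multipliers of the tightened problem. A feasible
consolidated prediction can serve as the candidate in a standard suboptimal MPC
scheme~\cite{SMR}. We do not prove a new closed-loop theorem.
\end{rem}

\section{Optimality of the Certificates}\label{sec:lower}
We now show that every method is subject to the same conductances. To cover
methods that reallocate their effort while running, we need one more
definition. For $U\subseteq\mathcal V$, let $\D^U$ and $\C_t^U$ be given
by~\eqref{eq:D} and~\eqref{eq:C}, with the last sum in~\eqref{eq:D} restricted
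to $t\in U$. Thus $\C_t^{\mathcal V}=\C_t$.

\begin{thm}\label{thm:3}
Fix a graph, bounds $R_e$, budgets $k_t$, a node $o$, and an integer $W$. There
are dimensions and matrices $H_{e,t}$, with $c_t=0$, such that every method
that makes at most $W$ solves in total has the following properties.
\begin{enumerate}
\item[(a)] There are polyhedra $Y_t$ satisfying Assumptions~\ref{as:1}
and~\ref{as:2} for which
\[
\|\hat y_o-y_o^*\|\ge\tfrac17\sqrt{\C_o^U},
\]
where $U$ is the set of workers $t$ that made at most $k_t$ solves in that run.
\item[(b)] Suppose that the method never exceeds the budgets $k_t$. For every
edge $e=\{o,s\}$ there are polyhedra $Y_t$ satisfying the two assumptions for
which
\[
\|r_e(\hat y)\|+\dist(\hat y_o,Y_o)+\dist(\hat y_s,Y_s)\ge\eta_o/20 .
\]
\end{enumerate}
If the graph is a path, the instances have the form~\eqref{eq:mpc} with $A=0$,
$B=[I~\,0]$, and $Q_t=I$.
\end{thm}
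\begin{proof}See Appendix~\ref{app:3}.\end{proof}

In these instances, every worker hides chains of constraints that it cannot
finish exploring within its budget. The ends of the chains push on one common
direction, which no solve reveals. Further hidden constraints act as levers and
pass these forces from worker to worker. The multiplier bounds limit the force
on each edge, and the amount that reaches $\Pi_o$ is proportional to $\C_o$.

\begin{rem}\label{rem:match}
Theorems~\ref{thm:2} and~\ref{thm:3} match for arbitrary budgets $k_t\ge3$. Run
the algorithms with the largest powers of two $k_t'$ such that
$2k_t'+1\le k_t$. Then $k_t'\ge k_t/4$, so $\sqrt{\C_t}$ grows by a factor of
at most $4$, and $\eta_t$ by a factor of at most $16$. Hence the best
dimension-independent bound on the error of $\Pi_t$ is $\Theta(\sqrt{\C_t})$.
For outputs in $\prod_tY_t$, the best bounds on all the violations have the
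orders $\eta_s+\eta_t$, up to the factors $\Lambda_e$.
\end{rem}

\begin{rem}
The dimension in Theorem~\ref{thm:3} grows with the graph and with the number
of solves. The theorem does not exclude better rates in fixed dimension, under
additional regularity, or for solvers that read the constraint matrices
directly.
\end{rem}

\section{Evaluation}\label{sec:eval}
We evaluate the certificates in closed form when $R_e=R$ for all edges. In this
section, ``best'' refers to dimension-independent worst-case guarantees under
Assumptions~\ref{as:1} and~\ref{as:2}, for methods with outputs in
$\prod_tY_t$. All proofs are in Appendix~\ref{app:4}.

\begin{lem}\label{lem:chain}
On a horizon of length $N$, let $k_t=k$ for all $t$, and let $n:=\min\{N,k\}$.
Then, for all $t$ and $e$,
\[
\frac{nR^2}{8k^2}\le\C_t\le\frac{15\,nR^2}{k^2},\qquad\Lambda_e\le9 .
\]
\end{lem}

\begin{cor}[Parallel mode]\label{cor:par}
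With $k\ge3$ solves per worker, the best bounds on the largest local error and
on the largest consensus violation are, respectively,
\[
\Theta\Big(\frac{R\sqrt{\min\{N,k\}}}{k}\Big),\qquad
\Theta\Big(\frac{R\sqrt{\min\{N,k\}}}{k^2}\Big).
\]
The number of solves per worker needed to certify a violation $\eta\le R$ is
therefore
\begin{equation}\label{eq:iter}
\Theta\big(\min\{N^{1/4}(R/\eta)^{1/2},\,(R/\eta)^{2/3}\}\big).
\end{equation}
\end{cor}

The first term in~\eqref{eq:iter} is what the global DFG certificate gives. On
short horizons it cannot be improved, even at a single stage. The second term
confirms the expectation in~\cite{FK} that time splitting admits iteration
bounds independent of $N$. However, no method guarantees a violation
$O(R/k^2)$ uniformly in $N$. This negative statement concerns the coupled
problem with stage-dependent constraints. It does not settle the
time-invariant subclass considered in~\cite{FK}.

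Next, suppose that one processor performs all the solves and that only the
first stage, which contains the applied input, matters.

\begin{cor}[Serialized mode]\label{cor:ser}
Let $W\ge4$ and $N\ge2\sqrt W$. Among methods that make $W$ solves in total,
allocated adaptively over the horizon, the best bound on
$\|\hat y_0-y_0^*\|$ is $\Theta(RW^{-1/4})$.
\end{cor}

Finally, a networked plant can be split in space as well as in time. Fix a node
$o$ of an infinite connected graph $\mathcal G$ of bounded degree.

\begin{cor}[Networks]\label{cor:net}
Let $E(k)$ be the supremum, over the finite connected subgraphs of $\mathcal G$
that contain $o$, of the best bound on $\|\hat y_o-y_o^*\|$ with $k$ solves per
worker. Then $E(k)\to0$ as $k\to\infty$ if and only if the simple random walk
on $\mathcal G$ is recurrent.
\end{cor}

Arbitrarily accurate size-independent certificates thus exist on the grid
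$\mathbb Z^2$, which corresponds to a line of subsystems split in time. They do
not exist on $\mathbb Z^3$, which corresponds to a planar array, if only
multiplier bounds are known.

\section{Conclusions}\label{sec:concl}
For deterministic methods based on stage solves, one effective conductance per
worker determines the dimension-independent accuracy that multiplier bounds and
budgets can certify. On a horizon these conductances follow from two scalar
recursions, and they give a nonuniform tightening that makes the consolidated
prediction feasible.

We have not optimized the constants or tested the algorithms numerically. We do
not know whether the factor $\Lambda_e$ is necessary in general. The sharp
rates for randomized methods and for time-invariant constraints also remain to
be determined.

\appendices
\section{Proof of Theorem~\ref{thm:1}}\label{app:1}
Let $y_t[\tau]$, $w_t[\tau]$, and $\pi_t[\tau]$ denote $y_t^i$, $w_t^{i-1}$,
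and $4/(2i-1)$ for the step $i$ that $\Pi_t$ is executing at time $\tau$. For
$e\ni t$ define
\begin{align*}
F_{t,e}(\tau)&:=-H_{e,t}(y_t[\tau]-y_t^*)
+\pi_t[\tau]\big(\lambda_e(\tau)-w_{t,e}[\tau]\big),\\
P_{t,e}&:=\int_0^1\ip{F_{t,e}(\tau)}{\lambda_e(\tau)-\lambda_e^*}\,d\tau,\\
E_{t,e}&:=\int_0^1\|H_{e,t}(y_t[\tau]-y_t^*)\|^2\,d\tau .
\end{align*}

\emph{Step 1: one worker.} Fix $t$ and drop this index, so that $\lambda$ and
$\lambda^*$ stand for $\lambda_{[t]}$ and $\lambda_{[t]}^*$. The function
\[
\Delta(\mu):=\mathcal L(y^*,\mu)-\min_{y\in Y}\mathcal L(y,\mu)
\]
is convex. Its gradient $-H(y(\mu)-y^*)$ is $1$-Lipschitz, because projections
are nonexpansive and $\|H\|\le1$. Its linearization at $\mu^i$ is
$l_i(\nu):=\mathcal L(y^*,\nu)-\mathcal L(y^i,\nu)$, with slope
$g^i:=-H(y^i-y^*)$. Strong convexity of $\mathcal L$ in $y$ gives
\begin{equation}\label{eq:sc}
\Delta(\mu)\ge\tfrac12\|y(\mu)-y^*\|^2,\quad
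l_i(\lambda^*)\le-\tfrac12\|y^i-y^*\|^2 .
\end{equation}

Let $\tau_i:=i^2/k^2$, $\delta_i:=\tau_i-\tau_{i-1}$, and $\kappa:=4/k^2$. Then
$\theta_i=\delta_i/\tau_i$ and $\tau_i\theta_i^2\le\kappa$, and
$\pi=\kappa/\delta_i$ on $I_i$. Also,
$\bar\lambda^i-\mu^i=\theta_i(w^i-w^{i-1})$. Smoothness, the bound
$l_i\le\Delta$, and~\eqref{eq:sc} yield
\begin{align}
\tau_i\Delta(\bar\lambda^i)
&\le\tau_{i-1}l_i(\bar\lambda^{i-1})+\delta_il_i(w^i)
+\tfrac\kappa2\|w^i-w^{i-1}\|^2\notag\\
&\le\tau_{i-1}\Delta(\bar\lambda^{i-1})-\tfrac{\delta_i}2\|y^i-y^*\|^2\notag\\
&\quad+\delta_i\ip{g^i}{w^i-\lambda^*}+\tfrac\kappa2\|w^i-w^{i-1}\|^2 .
\label{eq:step}
\end{align}
The integrand below is convex in $\lambda$, and $w^i$ is the mean of $\lambda$
over $I_i$. Jensen's inequality gives
\begin{align*}
&\int_{I_i}\ip{g^i+\pi(\lambda-w^{i-1})}{\lambda-\lambda^*}\,d\tau\\
&\quad\ge\delta_i\ip{g^i}{w^i-\lambda^*}
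+\kappa\ip{w^i-w^{i-1}}{w^i-\lambda^*}\\
&\quad=\delta_i\ip{g^i}{w^i-\lambda^*}+\tfrac\kappa2\|w^i-w^{i-1}\|^2\\
&\qquad+\tfrac\kappa2\big(\|w^i-\lambda^*\|^2-\|w^{i-1}-\lambda^*\|^2\big).
\end{align*}
Insert this in~\eqref{eq:step} and sum over $i$. Since $w^0=0$,
$\|\lambda^*_{[t]}\|\le\rho_t$, and $\|H_t\|\le1$, we obtain
from~\eqref{eq:sc}
\begin{equation}\label{eq:worker}
\tfrac12\|\tilde y_t-y_t^*\|^2+\tfrac12\sum_{e\ni t}E_{t,e}
\le\frac{2\rho_t^2}{k_t^2}+\sum_{e\ni t}P_{t,e}.
\end{equation}

\emph{Step 2: one edge.} Let $e=\{s,t\}$. Since $r_e(y^*)=0$,
\[
F_{s,e}+F_{t,e}=(\pi_s+\pi_t)\lambda_e-v_{s,e}-v_{t,e}.
\]
The point $\lambda_e^*$ lies in the ball used in step~3 of the algorithm. The
optimality condition of that projection therefore gives
\begin{equation}\label{eq:edge}
P_{s,e}+P_{t,e}\le0 .
\end{equation}
The vectors $\lambda_e$ and $w_{t,e}$ lie in the same ball, and
$\int_0^1\pi_t\,d\tau=4/k_t$. By the Cauchy--Schwarz inequality,
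\begin{equation}\label{eq:flux}
P_{t,e}\le2R_e\sqrt{E_{t,e}}+16R_e^2/k_t .
\end{equation}

\emph{Step 3: cut-off.} Since $\D(|\phi|)\le\D(\phi)$, we may assume
$\phi\ge0$. Name the endpoints of $e$ so that $b:=\phi_t-\phi_s\ge0$. Then
$0\le\phi_t^2-\phi_s^2\le2\phi_tb$. By~\eqref{eq:edge}, \eqref{eq:flux}, and
Young's inequality,
\begin{align*}
\phi_s^2P_{s,e}+\phi_t^2P_{t,e}
&\le(\phi_t^2-\phi_s^2)P_{t,e}\\
&\le4\phi_tbR_e\sqrt{E_{t,e}}+32\phi_tbR_e^2/k_t\\
&\le\tfrac12\phi_t^2E_{t,e}+24R_e^2b^2+16\phi_t^2R_e^2/k_t^2 .
\end{align*}
Multiply~\eqref{eq:worker} by $\phi_t^2$ and sum over $t$. The terms $E_{t,e}$
on the right are absorbed by those on the left. What remains is
$\frac12\sum_t\phi_t^2\|\tilde y_t-y_t^*\|^2\le24\,\D(\phi)$, which
is~\eqref{eq:weighted}. The last claim follows by taking the minimizer
in~\eqref{eq:C}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}
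Algorithm~\ref{alg:2} uses $k_t$ solves of $\Pi_t$, and all its events occur at
multiples of $1/K$. This gives the stated counts.

\emph{Step 1: one step of one constraint.} Fix $j$ and $i$. Write $D$, $p$,
$w$, $w^+$, and $y^*$ for $D_j$, $p_j^i$, $w_j^{i-1}$, $w_j^i$, and
$y_{[j]}^*$. Let $q$ be the value of $q_j$ during the step, and define
\[
\nu:=w+q-p,\qquad q^+:=q+w^+-p=\nu+w^+-w .
\]
The points $w$, $w^+$, and $y^*$ are within $2D$ of one another, and
$\|q\|<4D$. Since $y^*\in\mathcal S_j$, both $\|p-y^*\|$ and $\|\nu\|$ are at
most $\|w+q-y^*\|$. Thus
\begin{equation}\label{eq:sizes}
\|p-y^*\|\le6D,\qquad\|q^+\|\le8D .
\end{equation}
Averaging the first bound, and using the convexity of $Y_t$,
proves~\eqref{eq:err}.

The vector $\nu$ is normal to $\mathcal S_j$ at $p$. Therefore
\begin{align*}
2\ip{\nu}{w^+-y^*}&\ge2\ip{\nu}{w^+-p}=2\ip{\nu}{q^+-q}\\
&=\|q^+\|^2-\|q\|^2+\|q-\nu\|^2-\|q^+-\nu\|^2\\
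&\ge\|q^+\|^2-\|q\|^2-\|w^+-w\|^2 .
\end{align*}
Adding $2\ip{w^+-w}{w^+-y^*}$ to both sides gives
\begin{align}
2\ip{q^+}{w^+-y^*}\ge{}&\|q^+\|^2-\|q\|^2\notag\\
&+\|w^+-y^*\|^2-\|w-y^*\|^2 .\label{eq:admm}
\end{align}

\emph{Step 2: counting restarts.} Define
\[
G_j:=\int_0^1\frac{\pi_jk_j}{D_j^2}
\ip{z_{[j]}-p_j+q_j}{z_{[j]}-y^*_{[j]}}\,d\tau .
\]
Since $y^*\in\prod_t\mathcal B_t$, the optimality of $z(\tau)$ gives
$\sum_jG_j\le0$. By Jensen's inequality, one step contributes at least
$\pi_jD^{-2}\ip{q^+}{w^+-y^*}$ to $G_j$.

Suppose that constraint $j$ restarts $J_j$ times. The restarts divide its steps
into periods $0,\dots,J_j$, of which the last may be empty. Period $m$ has
$\pi_j=2^m$ and begins with $q=0$. Sum~\eqref{eq:admm} over a period. If
$m<J_j$, the period ends with $\|q^+\|\ge4D$, so it contributes at least
$2^m(16-4)/2=6\cdot2^m$. The last period contributes at least
$-2\cdot2^{J_j}$. Hence
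\[
G_j\ge4\cdot2^{J_j}-6\ge2^{J_j}\quad\text{if }J_j\ge1 .
\]
If $J_j=0$, the same sum gives $G_j\ge-\varepsilon_j/2$. From
$\sum_jG_j\le0$ we conclude that every constraint satisfies
\begin{equation}\label{eq:count}
J_j+1\le\log_2\max\Big\{2,\sum_{j'}\varepsilon_{j'}\Big\}.
\end{equation}

\emph{Step 3: localization.} Fix $e=\{s,t\}$. Consider a second run of
Algorithm~\ref{alg:2}, restricted to the nodes and edges in $\mathcal J_e$,
with the same values of $\tilde y$, $D_j$, and $k_j$. Steps~1 and~2 apply to
it, so it satisfies~\eqref{eq:count} with the sum restricted to
$\mathcal J_e$.

We claim that, up to time $m/K$, the two runs agree on every constraint whose
nodes are within distance $K-m$ of $\{s,t\}$. This is clear for $m=0$. Suppose
that it holds for $m$, and take a node within distance $K-m-1$. All the
constraints that involve this node are present in both runs and agree at time
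$m/K$. Its variable $z$ therefore agrees during the next round, which proves
the claim for $m+1$. Taking $m=K$ shows that $J_j+1\le\Lambda_e$ for
$j\in\{s,t,e\}$ in the original run.

\emph{Step 4: the violation.} Let $\bar z:=\int_0^1z\,d\tau$ and
$\bar p_j:=k_j^{-1}\sum_ip_j^i\in\mathcal S_j$. The vector
$k_j(\bar z_{[j]}-\bar p_j)=\sum_i(w_j^i-p_j^i)$ is the sum of the final values
$q^+$ of the nonempty periods. By~\eqref{eq:sizes},
\[
\|\bar z_{[j]}-\bar p_j\|\le8\Lambda_eD_j/k_j,\qquad j\in\{s,t,e\}.
\]
Now $\hat y_s=\bar p_s$, $\hat y_t=\bar p_t$, and $r_e$ vanishes at $\bar p_e$.
Moreover, $D_e/k_e\le D_s/k_s+D_t/k_t=7(\eta_s+\eta_t)$. Hence
\begin{align*}
\|r_e(\hat y)\|&\le\|\bar p_s-\bar z_s\|+\|\bar p_t-\bar z_t\|
+\sqrt2\,\|\bar z_{[e]}-\bar p_e\|\\
&\le56(1+\sqrt2)\,\Lambda_e\,(\eta_s+\eta_t),
\end{align*}
which implies~\eqref{eq:res}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}
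We first construct an instance for every $U\subseteq\mathcal V$ and every
choice of certain orthonormal vectors. We then choose these in response to the
method. Throughout, $\gamma:=1/41$.

\emph{Step 1: the electrical flow.} Let $\phi$ minimize $\D^U$ subject to
$\phi_o=1$. It is unique, because the graph is connected. It satisfies
Kirchhoff's equations
\begin{equation}\label{eq:kirch}
\sum_{e=\{s,t\}\ni t}\!R_e^2(\phi_t-\phi_s)
+1_{t\in U}\frac{\rho_t^2}{k_t^2}\phi_t=1_{t=o}\,\C_o^U .
\end{equation}
For $t\ne o$ this is stationarity. The value at $o$ follows by multiplying the
left sides by $\phi_t$ and summing. Truncation to $[0,1]$ does not increase
$\D^U$, so $0\le\phi\le1$. By~\eqref{eq:kirch}, a zero of $\phi$ would spread
to its neighbors and eventually to $o$. Thus $\phi>0$.

On each edge, call the endpoint with the larger potential \emph{upper} and the
other one \emph{lower}, breaking ties arbitrarily. Let
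$\vartheta_e:=1-\phi_{\rm lower}/\phi_{\rm upper}\in[0,1)$, and define $f_t$ by
\begin{align*}
\frac{f_t}{\gamma}:={}&1_{t\in U}\frac{\rho_t^2}{k_t^2}
+\sum_{e:\,t\text{ upper}}R_e^2\vartheta_e
-\sum_{e:\,t\text{ lower}}R_e^2(\vartheta_e+\vartheta_e^2).
\end{align*}
Dividing the left side of~\eqref{eq:kirch} by $\phi_t$ gives the same
expression, with $\vartheta_e/(1-\vartheta_e)$ in place of
$\vartheta_e+\vartheta_e^2$. The former is at least the latter. At $t=o$ both
vanish, because $\phi_o$ is maximal. Hence
\begin{equation}\label{eq:surplus}
f_t\ge0\ \text{ for all }t,\qquad f_o=\gamma\,\C_o^U .
\end{equation}
We also set
\[
\chi_e:=\sqrt{\gamma/2}\,R_e\vartheta_e,\qquad
\ell_e:=\sqrt{2\gamma}\,R_e(1+\vartheta_e/2).
\]
These numbers satisfy
\begin{equation}\label{eq:lever}
\begin{aligned}
\chi_e(\chi_e-\ell_e)&=-\gamma R_e^2\vartheta_e,\\
\chi_e(\chi_e+\ell_e)&=\gamma R_e^2(\vartheta_e+\vartheta_e^2).
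\end{aligned}
\end{equation}

\emph{Step 2: the instance.} The variable $y_t$ consists of a block
$\iota_t\in\mathbb R^d$ and, for each $e\ni t$, three blocks
$\xi_{t,e},\zeta_{t,e},\omega_{t,e}\in\mathbb R^d$. For $e=\{s,t\}$, with its
endpoints in an order fixed in advance, let
\[
r_e(y):=(\xi_{t,e}-\xi_{s,e},\ \zeta_{t,e}-\omega_{s,e},\
\omega_{t,e}-\zeta_{s,e}).
\]
Then $\|H_t\|=1$. On a path, take $s=t-1$,
$x_t=(\xi_{t,e},\zeta_{t,e},\omega_{t,e})$, and
$u_s=(\xi_{s,e},\omega_{s,e},\zeta_{s,e},\iota_s)$, and constrain the unused
blocks of $x_0$ and $u_N$ to vanish. This gives~\eqref{eq:mpc} with
$x_t=[I~\,0]u_{t-1}$.

Take an orthonormal family of \emph{hidden} vectors in $\mathbb R^d$. It
consists of one vector $h_0$ and, for every pair $(t,e)$ with $e\ni t$, of
vectors $h_1,\dots,h_{k_t}$. Suppressing the dependence on $(t,e)$, define
\[
a_l:=\frac{\ip{\iota_t+\zeta_{t,e}}{h_l}}{\sqrt2},\qquad
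b_l:=\frac{\ip{\iota_t-\zeta_{t,e}}{h_l}}{\sqrt2},
\]
and $\beta:=\sqrt\gamma\,R_ek_t^{-3/2}$. Let $Y_t$ be the set of $y_t$ for
which there is one $\sigma\in\mathbb R$ such that, for all $e\ni t$,
\begin{subequations}\label{eq:Y}
\begin{align}
&\omega_{t,e}=0,\quad a_1=\beta,\quad a_{l+1}=b_l\ \ (1\le l<k_t),
\label{eq:Ya}\\
&b_{k_t}=\beta\sigma\ \text{ if }t\in U,\label{eq:Yb}\\
&\ip{\xi_{t,e}}{h_0}=\chi_e\sigma,\label{eq:Yc}\\
&\ip{\iota_t}{h_0}=\sqrt{f_t}\,\sigma .\label{eq:Yd}
\end{align}
\end{subequations}
The functionals $a_l$, $b_l$, $\ip{\xi_{t,e}}{h_0}$, and $\ip{\iota_t}{h_0}$
are orthonormal, and we call them \emph{coordinates}.

\emph{Step 3: the saddle point.} Let $y_t^*\in Y_t$ have $a_l=b_l=\beta$ for
all $l$, satisfy~\eqref{eq:Yc} and~\eqref{eq:Yd} with $\sigma=1$, and have no
component orthogonal to the coordinates. Then $\zeta^*=\omega^*=0$ and
$\xi_{t,e}^*=\chi_eh_0$, so $r_e(y^*)=0$.

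For each pair $(t,e)$ let
\[
m_l:=\beta\big(1+2(k_t-l)+k_t1_{t\in U}\big),\quad
M_{t,e}:=\sqrt2\sum_{l=1}^{k_t}m_lh_l .
\]
For an edge with upper endpoint $t$ and lower endpoint $s$, define
$\lambda_e^*$ by
\begin{align*}
\ip{\lambda_e^*}{r_e(y)}={}&\ell_e\ip{\xi_{s,e}-\xi_{t,e}}{h_0}
+\ip{M_{t,e}}{\zeta_{t,e}-\omega_{s,e}}\\
&+\ip{M_{s,e}}{\zeta_{s,e}-\omega_{t,e}} .
\end{align*}
Since $0<m_l\le3k_t\beta$, we have $\|M_{t,e}\|^2\le18\gamma R_e^2$. Also,
$\ell_e^2\le4.5\gamma R_e^2$. Thus
$\|\lambda_e^*\|^2\le40.5\gamma R_e^2\le R_e^2$.

To prove $y_t^*=y_t(\lambda_{[t]}^*)$, it suffices to show that $y_t^*$
minimizes
\[
\Gamma_t(y_t):=\ip{y_t^*+H_t^T\lambda_{[t]}^*}{y_t}
\]
over $Y_t$. On $Y_t$ the terms in $\omega$ vanish. Since
$\ip{M_{t,e}}{\zeta_{t,e}}=\sum_lm_l(a_l-b_l)$, the coordinates $a_l,b_l$ of
the pair $(t,e)$ contribute
\[
\sum_{l=1}^{k_t}\big[(\beta+m_l)a_l+(\beta-m_l)b_l\big]
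=\text{const}-1_{t\in U}\frac{\gamma R_e^2}{k_t^2}\,\sigma .
\]
Here we used~\eqref{eq:Ya}, \eqref{eq:Yb}, and $m_l-m_{l+1}=2\beta$. The
coordinate~\eqref{eq:Yc} contributes $\chi_e(\chi_e-\ell_e)\sigma$ if $t$ is
upper, and $\chi_e(\chi_e+\ell_e)\sigma$ if $t$ is lower.
By~\eqref{eq:lever}, these contributions add up to
\begin{equation}\label{eq:balance}
\text{const}-f_t\sigma .
\end{equation}
The coordinate~\eqref{eq:Yd} contributes $f_t\sigma$. Hence $\Gamma_t$ is
constant on $Y_t$, and Assumption~\ref{as:2} holds.

\emph{Step 4: proof of (a).} Run the method. At the $l$-th solve of $\Pi_t$,
with $l\le k_t$, choose $h_l$ for each pair $(t,e)$. Take it orthogonal to all
earlier hidden vectors and to all blocks of all points queried so far,
including the current one. Answer every solve by projecting onto the set
defined by those constraints in~\eqref{eq:Ya} that involve only the hidden
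vectors already chosen. These constraints do not depend on $U$.

When the method stops, $U$ is known, and so are the quantities of Step~1. Choose
the remaining hidden vectors, including $h_0$, in the same way, and also
orthogonal to all blocks of $\hat y$. These choices are possible when $d$ is
large enough in terms of the graph, the budgets, and $W$.

We check that the answers are correct for the resulting sets. The coordinates
along $h_0$ vanish in every answer. For $l\le k_t$, the $l$-th answer of
$\Pi_t$ differs from its query only in the blocks constrained to vanish and in
$a_1,\dots,a_l,b_1,\dots,b_{l-1}$. It therefore has $b_i=0$ for $i\ge l$, and
$a_i=0$ for $i>l$. So it satisfies~\eqref{eq:Y} with $\sigma=0$. For $l>k_t$,
the answer satisfies all of~\eqref{eq:Ya}, and~\eqref{eq:Yb} is absent because
$t\notin U$. In both cases the answer is the projection onto a superset of
$Y_t$ and lies in $Y_t$. Hence it is the projection onto $Y_t$.

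The method thus returns $\hat y$ on this instance. The coordinate
$\ip{\iota_o}{h_0}$ is $0$ at $\hat y_o$ and $\sqrt{f_o}$ at $y_o^*$.
By~\eqref{eq:surplus}, $\|\hat y_o-y_o^*\|\ge\sqrt{\C_o^U/41}$, which
proves~(a).

\emph{Step 5: proof of (b).} Now $U=\mathcal V$ is known in advance. Let
$k:=k_o$ and $\beta':=\sqrt{f_o/(2k+1)}$. Give the pair $(o,e)$ additional
hidden vectors $h_1',\dots,h_{k+1}'$, with coordinates $a_l',b_l'$ defined as
before. At node $o$, replace~\eqref{eq:Yd} by
\begin{equation}\label{eq:Ye}
\begin{aligned}
&a_1'=\beta',\qquad a_{l+1}'=b_l'\quad(1\le l\le k),\\
&b_l'\ge0,\qquad b_l'\ge\beta'\sigma\quad(1\le l\le k+1).
\end{aligned}
\end{equation}
The set $Y_o$ is still a polyhedron. Modify $y_o^*$ by setting
$\ip{\iota_o}{h_0}=0$ and $a_l'=b_l'=\beta'$, and keep $\lambda^*$. We still
have $\zeta^*=0$, so $y^*$ is feasible. The new coordinates contribute
\[
\beta'\sum_{l=1}^{k+1}(a_l'+b_l')\ge\beta'^2+(2k+1)\beta'^2\sigma
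=\beta'^2+f_o\sigma
\]
to $\Gamma_o$, with equality at $y_o^*$. Together with~\eqref{eq:balance}, this
shows that $y_o^*$ minimizes $\Gamma_o$ over $Y_o$. Assumption~\ref{as:2}
therefore holds.

Proceed as in Step~4. At the $l$-th solve of $\Pi_o$, also choose $h_l'$, and
include in the projection the constraints $a_1'=\beta'$ and
$a_{i+1}'=b_i'\ge0$ for $i<l$. The answer has $b_i'=0$ for $i\ge l$, and
$a_i'=0$ for $i>l$. It satisfies~\eqref{eq:Ye} with $\sigma=0$, so it is again
correct.

The vector $h_{k+1}'$ is chosen after the method stops. Hence $a_{k+1}'=0$ at
$\hat y_o$, and at this point
\[
\beta'=\Big[\beta'-a_1'+\sum_{l=1}^k(b_l'-a_{l+1}')\Big]
+\sum_{l=1}^k(a_l'-b_l').
\]
The bracket is an affine function that vanishes on $Y_o$ and has a gradient of
norm $\sqrt{2k+1}$. It is thus at most $\sqrt{2k+1}\,\dist(\hat y_o,Y_o)$.
Since $\omega_{s,e}=0$ on $Y_s$, the last sum is at most
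\[
\sqrt{2k}\,\|\hat\zeta_{o,e}\|
\le\sqrt{2k}\,\big(\|r_e(\hat y)\|+\dist(\hat y_s,Y_s)\big).
\]
The left side of the inequality in~(b) is therefore at least
\[
\frac{\beta'}{\sqrt{2k+1}}=\frac{\sqrt{\C_o/41}}{2k+1}\ge\frac{\eta_o}{20}.
\]
This completes the proof.\hfill$\square$

\section{Proofs for Section~\ref{sec:eval}}\label{app:4}
\emph{Proof of Lemma~\ref{lem:chain}.} Let $\phi_t=1$, and take a path of
$\lceil n/2\rceil$ edges that starts at $t$. If $\phi\ge1/2$ along this path,
the second sum in~\eqref{eq:D} is at least $nR^2/(8k^2)$. Otherwise, by the
Cauchy--Schwarz inequality, the first sum is at least
$R^2/(4n)\ge nR^2/(4k^2)$. This proves the lower bound.

Fix an edge $e$. Let $\phi=1$ on the nodes of $\mathcal J_e$, and let it
decrease by $1/k$ per edge on either side until it reaches zero or the horizon
ends. At most $\min\{N,4k+1\}\le5n$ edges have an endpoint where $\phi\ne0$.
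Since
\[
\D(\phi)=R^2\sum_{\{s,t\}\in\mathcal E}
\Big[(\phi_s-\phi_t)^2+\frac{\phi_s^2+\phi_t^2}{k^2}\Big],
\]
we get $\D(\phi)\le15nR^2/k^2$. This proves the upper bound at both endpoints
of $e$. Now apply~\eqref{eq:weighted} to the same $\phi$, and use
$D_t^2\ge49nR^2/(8k^2)$. The sum of $\varepsilon_t$ over the nodes of
$\mathcal J_e$ is then at most $120$. Since
$\varepsilon_{\{s,t\}}\le\varepsilon_s+\varepsilon_t$, the sum
in~\eqref{eq:Lambda} is at most $360<2^9$.\hfill$\square$

\emph{Proof of Corollary~\ref{cor:par}.} Insert Lemma~\ref{lem:chain} in
Theorems~\ref{thm:2} and~\ref{thm:3}, rounding the budgets as in
Remark~\ref{rem:match}. Solving $R\sqrt{\min\{N,k\}}/k^2=\eta$ for $k$
gives~\eqref{eq:iter}.\hfill$\square$

\emph{Proof of Corollary~\ref{cor:ser}.} For the upper bound, run
Algorithm~\ref{alg:1} with all budgets equal to
$k:=\lfloor\sqrt W\rfloor-1\ge\sqrt W/3$. Information crosses one edge per
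round, so $\tilde y_0$ depends only on solves of $\Pi_0,\dots,\Pi_k$. It can
thus be computed with at most $(k+1)^2\le W$ solves. By Theorem~\ref{thm:1} and
Lemma~\ref{lem:chain}, its error is at most $7R\sqrt{15/k}$.

For the lower bound, apply Theorem~\ref{thm:3}(a) with $o=0$ and all budgets
equal to $k:=\lceil2\sqrt W\rceil\le N$. At most $W/k\le k/4$ workers lie
outside $U$, so at least $k/2$ of the nodes $0,\dots,k$ belong to $U$. Let
$\phi_0=1$. If $\phi\ge1/2$ on all of $0,\dots,k$, the second sum in $\D^U$ is
at least $R^2/(8k)$. Otherwise the first sum is at least $R^2/(4k)$. The error
is therefore at least $R/(7\sqrt{8k})$.\hfill$\square$

\emph{Proof of Corollary~\ref{cor:net}.} Let $\operatorname{cap}(o)$ be the
infimum of $\sum_{\{s,t\}}(\phi_s-\phi_t)^2$ over the finitely supported
functions on $\mathcal G$ with $\phi_o=1$. The simple random walk is recurrent
if and only if $\operatorname{cap}(o)=0$~\cite[Ch.~2]{LP}. By
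Remark~\ref{rem:match}, $E(k)^2=\Theta(S_k)$ for $k\ge3$, where $S_k$ is the
supremum of $\C_o$ over the subgraphs. It suffices to show that
$S_k\to R^2\operatorname{cap}(o)$.

A finitely supported $\phi$ with $\phi_o=1$ can be restricted to any subgraph.
The second sum in~\eqref{eq:D} then tends to zero as $k\to\infty$, uniformly
over the subgraphs. Hence $S_k<\infty$ and
$\limsup_kS_k\le R^2\operatorname{cap}(o)$.

Conversely, fix $k$ and take the minimizers in~\eqref{eq:C} on balls of
increasing radius around $o$. They take values in $[0,1]$, so a subsequence
converges pointwise to some $\phi$ with $\phi_o=1$. By Fatou's lemma,
$\D(\phi)\le S_k$ on $\mathcal G$. In particular, $\phi$ is square summable.
Since the degrees are bounded, the first sum in~\eqref{eq:D} is continuous on
square-summable functions. Approximating $\phi$ by its restrictions to finite
sets gives $S_k\ge R^2\operatorname{cap}(o)$.\hfill$\square$

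\begin{thebibliography}{99}
\bibitem{FK} L. Ferranti and T. Keviczky, ``A parallel dual fast gradient
method for MPC applications,'' arXiv:1503.06330, 2015.
\bibitem{SKW} G. Stathopoulos, T. Keviczky, and Y. Wang, ``A hierarchical
time-splitting approach for solving finite-time optimal control problems,'' in
\emph{Proc. European Control Conference}, 2013.
\bibitem{NFK} I. Necoara, L. Ferranti, and T. Keviczky, ``An adaptive
constraint tightening approach to linear model predictive control based on
approximation algorithms for optimization,'' \emph{Optimal Control Appl.
Methods}, vol.~36, 2015.
\bibitem{PB} P. Patrinos and A. Bemporad, ``An accelerated dual
gradient-projection algorithm for embedded linear model predictive control,''
\emph{IEEE Trans. Automat. Control}, vol.~59, 2014.
\bibitem{LJ} J. Lu and M. Johansson, ``Convergence analysis of approximate
primal solutions in dual first-order methods,'' arXiv:1502.06368, 2015.
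\bibitem{OX} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order
methods for convex-concave bilinear saddle-point problems,'' \emph{Math.
Program.}, vol.~185, 2021.
\bibitem{SAZ} S. Shin, M. Anitescu, and V. M. Zavala, ``Exponential decay of
sensitivity in graph-structured nonlinear programs,'' \emph{SIAM J. Optim.},
vol.~32, 2022.
\bibitem{SFZZ} S. Shin, T. Faulwasser, M. Zanon, and V. M. Zavala, ``A parallel
decomposition scheme for solving long-horizon optimal control problems,''
arXiv:1903.01055, 2019.
\bibitem{QR} Z. Qu and P. Richt\'arik, ``Coordinate descent with arbitrary
sampling I: Algorithms and complexity,'' arXiv:1412.8060, 2014.
\bibitem{KB} D. Kovalev and E. Borodich, ``On linear convergence in smooth
convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and
optimal algorithms,'' arXiv:2411.14601, 2024.
\bibitem{ZJ} J. Zhang and P. Jaillet, ``Multi-timescale primal dual hybrid
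gradient with application to distributed optimization,'' arXiv:2506.15387,
2025.
\bibitem{Tseng} P. Tseng, ``On accelerated proximal gradient methods for
convex-concave optimization,'' manuscript, 2008.
\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein,
``Distributed optimization and statistical learning via the alternating
direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3,
2011.
\bibitem{Powell} M. J. D. Powell, ``A method for nonlinear constraints in
minimization problems,'' in \emph{Optimization}, R. Fletcher, Ed. Academic
Press, 1969.
\bibitem{Sherman} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization,
and undirected multicommodity flow,'' in \emph{Proc. ACM Symp. Theory of
Computing}, 2017.
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{WS} B. Woodworth and N. Srebro, ``Tight complexity bounds for
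optimizing composite objectives,'' in \emph{Advances in Neural Information
Processing Systems}, 2016.
\bibitem{KMA} J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``Distributed
model predictive control---Recursive feasibility under inexact dual
optimization,'' \emph{Automatica}, vol.~102, 2019.
\bibitem{SMR} P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, ``Suboptimal
model predictive control (feasibility implies stability),'' \emph{IEEE Trans.
Automat. Control}, vol.~44, 1999.
\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.
\end{thebibliography}
\end{document}
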